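# Characterizing Gaussian Markov Random Fields via Pairwise Partitioned Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioned ratio of a Markov random field is its joint density divided by the marginal densities of two complementary groups of variables. It is estimated through a pairwise model, which is exact for Gaussian fields. We ask what else it is exact for. First, we show that if integrating out a variable with four neighbours leaves only pair interactions, the four edge potentials are injective, and two of them coincide, then the normalized log-potentials form a Gaussian process. No parametric form or smoothness is assumed. Second, we consider real-valued fields with a common regular, injective edge potential and arbitrary node potentials, on a graph that has a spanning tree with at least four leaves. All partitioned ratios of such a field are pairwise if and only if it is Gaussian after a monotone change of variable. Third, we show that none of the three hypotheses of the first result (four neighbours, injectivity, two equal potentials) can be dropped.

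## 1 Introduction

Most Markov random fields (MRFs) used in practice are *pairwise*: the density is a product of functions of at most two variables. The Gaussian MRF is the standard example, and the nonparanormal model [Liu et al. (2009)] extends it by transforming each coordinate monotonically.

To reach beyond these models, Liu, Suzuki and Sugiyama (2015) proposed learning the links between two groups $T_1,T_2$ of variables from the *partitioned ratio* (PR)
$$\frac{p(x)}{p(x_{T_1})\,p(x_{T_2})}.$$
Their estimator needs the PR itself to be pairwise. They note that marginals of a pairwise density need not be pairwise, and name the Gaussian as an exception in a footnote. They then adopt pairwise marginals as an assumption, with an image and its sub-images as a motivating case.

Is the Gaussian the only exception? Taken literally, no. Every marginal of a Markov chain is pairwise, and the star–triangle relations of statistical mechanics give non-Gaussian ways to integrate out a node of degree three.

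We prove that, for injective potentials shared between edges, the exceptions stop at three. A fourth neighbour forces a Weyl commutation relation between certain operators. This relation has no nontrivial solution on a finite state space, and in general it leads to the Gaussian law. Consequently, a homogeneous image model whose PRs are all pairwise is already nonparanormal. To our knowledge, only the easy direction, from Gaussian to pairwise, was known before.

Section 2 reduces the question to a property of integrals. Section 3 settles it for stars, and Section 4 states the characterization for general graphs. Section 5 discusses related works, and Section 6 gives examples. The proofs for Section 4 are in the appendix, Section 8.

## 2 Background

### 2.1 Background and Motivation

All potentials are strictly positive and all integrals that define marginals are assumed finite. Densities are taken in the versions given by these integrals.

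**Definition 1 (Pairwise Function).** A positive function $F(x_1,\dots,x_k)$ is *pairwise* if it is a product of positive functions of at most two variables.

Fix a base point $o$. Let $F_A$ denote $F$ with the coordinates outside $A$ set to their values in $o$. Then $F$ is pairwise if and only if
$$\frac{F}{F_\emptyset}=\prod_i\frac{F_i}{F_\emptyset}\prod_{i<j}\frac{F_{ij}F_\emptyset}{F_iF_j},\tag{1}$$
because both sides are multiplicative in $F$ and agree on functions of two variables. In particular, a continuous function that agrees almost everywhere with a pairwise function is pairwise: (1) holds for almost all $(x,o)$, and hence for all.

For a pairwise MRF $p(x)\propto\prod_v h_v(x_v)\prod_{v\sim w}\phi_{vw}(x_v,x_w)$ and a node set $C$, let $\partial C$ be the set of nodes outside $C$ that have a neighbour in $C$. The *message* of $C$ is
$$Z_C(x_{\partial C})=\int\prod_{v\in C}h_v(x_v)\prod_{\text{edges } vw\text{ meeting }C}\phi_{vw}(x_v,x_w)\,dx_C .$$

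**Proposition 1.** *Let $p(x)\propto a(x_{T_1})\,b(x_{T_2})\,K(x)$, where $a,b$ are arbitrary and $K$ is a product of edge potentials between $T_1$ and $T_2$. The PR is pairwise if and only if $\int aK\,dx_{T_1}$ and $\int bK\,dx_{T_2}$ are both pairwise. For a pairwise MRF the following are equivalent: all PRs are pairwise; all marginals are pairwise; $Z_C$ is pairwise for every connected $C$.*

*Proof.* The PR is proportional to $K$ divided by the two integrals, which depend on disjoint sets of variables. This gives the first claim. In a pairwise MRF the two integrals are $Z_{T_1}$ and $Z_{T_2}$. The marginal of the complement of $C$ is $Z_C$ times a pairwise function, and $Z_C$ is the product of the messages of the components of $C$. ∎

### 2.2 Definitions

**Definition 2 (Star).** A *star* with $k$ leaves consists of a measure space $(\Omega,\mathcal F,\nu)$ and positive potentials $\phi_i(x,y)$, measurable in $y\in\Omega$, with $x$ ranging over an arbitrary set $\mathcal X_i$. Its message is
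$$Z(x_1,\dots,x_k)=\int\prod_{i=1}^k\phi_i(x_i,y)\,\nu(dy)<\infty .$$

**Definition 3 (Injective Potential).** A potential $\phi$, bounded in $y$ for each $x$, is *injective* if the only $g\in L^1(\nu)$ with $\int\phi(x,y)g(y)\,\nu(dy)=0$ for all $x$ is $g=0$.

Injectivity depends only on the null sets of $\nu$. On a finite space it says that the functions $\phi(x,\cdot)$ span all functions.

Given a base point $o$, define the probability measure $\mu=Z(o)^{-1}\prod_i\phi_i(o_i,\cdot)\,\nu$, with expectation $\mathbb E$. This is the conditional law of the centre when the leaves equal $o$. Let
$$\mathcal E_i=\left\{\frac{\phi_i(x,\cdot)/\phi_i(o_i,\cdot)}{\mathbb E[\phi_i(x,\cdot)/\phi_i(o_i,\cdot)]}\;:\;x\in\mathcal X_i\right\}.$$
Each $\mathcal E_i$ consists of positive random variables of mean one and contains the constant $1$. By (1), $Z$ is pairwise if and only if
$$\mathbb E\prod_i f_i=\prod_{i<j}\mathbb E[f_if_j]\qquad\text{for all } f_i\in\mathcal E_i.\tag{2}$$

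**Definition 4 (Gaussian Star).** A star is *Gaussian* if the variables $\log f$, $f\in\bigcup_i\mathcal E_i$, are jointly Gaussian under $\mu$.

This does not depend on $o$, since changing $o$ tilts $\mu$ by the exponential of a sum of these variables. A Gaussian star has a pairwise message, because both sides of (2) equal $\exp\sum_{i<j}\mathrm{Cov}(\log f_i,\log f_j)$.

## 3 Factorization over Stars

### 3.1 Fundamental Properties

The finite case shows why the fourth leaf matters.

**Theorem 1.** *If $\nu$ is carried by exactly $q$ points, $2\le q<\infty$, then no star with four injective potentials has a pairwise message.*

*Proof.* Choose bases $f_1,\dots,f_q\in\mathcal E_1$ and $f'_1,\dots,f'_q\in\mathcal E_2$ of $\mathbb R^q$. For any function $W$,
$$D(W):=\frac{\det\big(\mathbb E[f_af'_bW]\big)_{a,b}}{\det\big(\mathbb E[f_af'_b]\big)_{a,b}}=\prod_yW(y),$$
so $D$ is multiplicative. Suppose (2) holds, and take $U\in\mathcal E_3$, $V\in\mathcal E_4$. Pulling factors out of rows and columns gives $D(UV)=\mathbb E[UV]^q\,D(U)D(V)$. Hence $\mathbb E[UV]=1$, that is, $\mathbb E[U(V-1)]=0$ for all $U$. Thus $\mathcal E_4=\{1\}$, contradicting injectivity. ∎

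On a general space there are solutions, and they are all Gaussian.

**Theorem 2.** *Consider a star with four leaves, in which $\nu$ is finite and each $\phi_i(x,\cdot)$ is bounded. Suppose the four potentials are injective and $\phi_1=\phi_2$. Then the message is pairwise if and only if the star is Gaussian.*

We isolate the main argument, which is used again in Section 8. Below, $U$ always ranges over $\mathcal E_3$ and $V$ over $\mathcal E_4$.

**Lemma 1.** *Suppose a star with four leaves satisfies (2) and the following conditions.*

- **(A)** *$\mathcal E_1=\mathcal E_2$, and $S=\operatorname{span}\mathcal E_1$ is dense in $L^2((1+U)(1+V)\mu)$ for all $U,V$.*
- **(B)** *If $g$ is bounded and $\mathbb E[gU]=0$ for all $U$, then $g=0$.*
- **(C)** *If $|g|\le 1+U$ for some $U$ and $\mathbb E[gV]=0$ for all $V$, then $g=0$.*

*Then the star is Gaussian.*

*Proof.* The density in (A) passes to every smaller positive weight, because bounded functions are dense in all these spaces. Each of $\mathcal E_1,\mathcal E_3,\mathcal E_4$ generates $\mathcal F$ up to null sets. For $\mathcal E_1$ this follows from (A). For the other two, apply (B) or (C) to $1_A-\mathbb E[1_A\mid\sigma(\mathcal E_i)]$.

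**Step 1: tilting is a change of variables.** Fix $V$ and write $c_f=\mathbb E[fV]$. For $f,f'\in\mathcal E_1$, identity (2) gives
$$\mathbb E[ff'\,UV]=\mathbb E\big[(c_ff)(c_{f'}f')\,c_UU\big].\tag{3}$$
Taking $U=1$ and using (A), the map $f\mapsto c_ff$ extends to a unitary operator $\mathsf T:L^2(V\mu)\to L^2(\mu)$ with $\mathsf TS=S$ and $\mathsf T1=1$.

Let $M_g$ denote multiplication by $g$. By (3), the quadratic form of $M_U$ on $L^2(V\mu)$ at $\psi\in S$ equals that of $M_{c_UU}$ on $L^2(\mu)$ at $\mathsf T\psi$. The form domains are $L^2((1+U)V\mu)$ and $L^2((1+U)\mu)$, so $S$ is a form core for both. A nonnegative self-adjoint operator is determined by its form on a form core [Kato (1976), Chapter VI]. We obtain the Weyl relation
$$\mathsf T M_U\mathsf T^{-1}=c_U\,M_U .$$

Consider the events $A$ for which $\mathsf TM_{1_A}\mathsf T^{-1}$ is multiplication by an indicator, necessarily by $\mathsf T1_A$. They form a $\sigma$-field containing the null sets. By the spectral theorem it contains every event $\{U\in B\}$, which is sent to $\{c_UU\in B\}$. Hence it is all of $\mathcal F$, and the same holds for $\mathsf T^{-1}$.

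Thus $1_A\mapsto\mathsf T1_A$ is an automorphism of $\mathcal F$ modulo null sets. It extends to a map $\tau_V$ on random variables that commutes with Borel functions and almost sure limits, and that agrees with $\mathsf T$ on $L^2(V\mu)$. We have
$$\mathbb E[gV]=\mathbb E[\tau_Vg],\qquad \tau_Vf=c_ff\quad(f\in\mathcal E_1\cup\mathcal E_3).\tag{4}$$
The first identity holds whenever $g\ge0$ or $gV$ is integrable. Exchanging leaves 3 and 4 gives maps $\tau_U$ with the corresponding properties.

**Step 2: the changes of variables are translations.** The maps $\tau_U$ and $\tau_V$ commute on $\mathcal E_1$, which generates $\mathcal F$, so they commute. For $U'\in\mathcal E_3$, the variable $g=\arctan(\tau_UU'/U')$ is therefore fixed by every $\tau_V$. By (4), $\mathbb E[(g-\mathbb Eg)V]=0$ for all $V$, so $g$ is constant by (C). Likewise $\tau_VV'/V'$ is constant for $V'\in\mathcal E_4$, by (B).

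Let $\mathcal L$ be the real span of all the variables $\log f$. We have shown that for each $W\in\mathcal E_3\cup\mathcal E_4$ there is a linear functional $\kappa_W$ with
$$\tau_W\eta=\eta+\kappa_W(\eta)\qquad(\eta\in\mathcal L).\tag{5}$$

**Step 3: an entire function without zeros.** Fix $U$ and $\eta\in\mathcal L$, and put $\xi=\log U$ and $s=\kappa_U(\xi)$. For real $t$, (4) and (5) give $\mathbb EU^{t+1}=e^{st}\,\mathbb EU^t$. Since $\mathbb EU^t\le1$ on $[0,1]$, we get $\mathbb EU^t\le e^{O(1+t^2)}$ for all $t$. So
$$\Psi(z)=\mathbb E[e^{i\eta}U^z]$$
is entire of order at most two, and
$$\Psi(z+1)=e^{i\kappa_U(\eta)+sz}\,\Psi(z).\tag{6}$$

Suppose $\Psi(z)=0$. By (6) we may assume $0\le\operatorname{Re}z\le1$, so that $g=e^{i\eta}U^z$ satisfies $|g|\le1+U$. By (5), $\tau_Vg$ is a constant multiple of $g$. Hence $\mathbb E[gV]=\mathbb E[\tau_Vg]=0$ for all $V$. Condition (C), applied to real and imaginary parts, gives $g=0$, which is impossible.

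By Hadamard's factorization theorem, $\Psi(z)=\Psi(0)e^{\alpha z+\alpha'z^2}$. Equation (6) forces $\alpha'=s/2$ and $\alpha=-s/2+i\kappa_U(\eta)+2\pi in$ for an integer $n$. If $\eta$ is replaced by $r\eta$, then $\alpha=\mathbb E[e^{ir\eta}\xi]/\mathbb E[e^{ir\eta}]$ is continuous in $r$ and real at $r=0$. Therefore $n=0$.

Write $\chi(\eta)=\mathbb Ee^{i\eta}$, which is nonzero. Taking $\eta=0$ shows that $\xi$ is Gaussian, and taking $z=it$ gives
$$\chi(\eta+t\xi)=\chi(\eta)\,\chi(t\xi)\,e^{-t\kappa_U(\eta)}.\tag{7}$$

**Step 4: joint Gaussianity.** Let $\mathcal L_3$ be the span of the variables $\log U$. For $\zeta=\sum_jt_j\log U_j$, iterating (7) shows that $\chi(\zeta)$ is the exponential of a quadratic polynomial in $(t_j)$. So the $L^2$-closure $H$ of $\mathcal L_3+\mathbb R$ is a Gaussian space.

For fixed $\eta\in\mathcal L$, the same iteration gives
$$\chi(t\eta+\zeta)=\chi(t\eta)\,\chi(\zeta)\,e^{-t\lambda(\zeta)},\qquad\lambda(\zeta)=\sum_jt_j\kappa_{U_j}(\eta).\tag{8}$$
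In particular $\lambda$ is a well-defined linear functional on $\mathcal L_3$. Since $|\chi|\le1$,
$$|\lambda(\zeta)|\le\tfrac12\operatorname{Var}\zeta-\log|\chi(\eta)|.$$
By scaling, $\lambda$ is bounded for the seminorm $\sqrt{\operatorname{Var}}$. Hence $\lambda(\zeta)=\mathrm{Cov}(\zeta,\zeta_0)$ for some $\zeta_0\in H$, and (8) extends to all $\zeta\in H$.

Now replace $\zeta$ by $\zeta-t\zeta_0$ in (8). The terms $\mathrm{Cov}(\zeta,\zeta_0)$ cancel, so $\chi(t(\eta-\zeta_0)+\zeta)$ is $\chi(\zeta)$ times a function of $t$. Thus $\eta-\zeta_0$ is independent of $\mathcal E_3$. As $\mathcal E_3$ generates $\mathcal F$, the variable $\eta-\zeta_0$ is constant. Hence $\mathcal L\subseteq H$. ∎

*Proof of Theorem 2.* One direction was noted after Definition 4. For the other, take $o_1=o_2$ and write $\phi_i^o=\phi_i(o_i,\cdot)$. We check the conditions of Lemma 1.

We have $(1+U)(1+V)\mu=(\phi_1^o)^2B\,\nu$ with $B$ positive and bounded. If $\psi$ is orthogonal to $S$ in this $L^2$ space, then $\psi\phi_1^oB$ lies in $L^2(\nu)\subseteq L^1(\nu)$ and is annihilated by $\phi_1$. So $\psi=0$, which proves (A).

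In (B), the bounded function $g(\phi_1^o)^2\phi_4^o$ is annihilated by $\phi_3$. In (C), the bounded function $g(\phi_1^o)^2\phi_3^o$ is annihilated by $\phi_4$. In both cases $g=0$. ∎

### 3.2 A Single Partition

Theorem 2 already constrains a single PR, whatever the interactions inside the two groups.

**Corollary 1.** *In Proposition 1, let the variables be real, $b$ integrable, and the edge potentials bounded. Suppose $v\in T_2$ has four neighbours in $T_1$ with no other neighbour in $T_2$. Suppose their potentials are injective and two of them coincide. If the PR is pairwise, then conditionally on $X_{T_1}=o$ the variables $\log\phi_i(x,X_v)-\log\phi_i(o_i,X_v)$ are jointly Gaussian. In particular, the logarithm of the PR is unbounded.*

*Proof.* With the other variables of $T_1$ fixed, $\int bK\,dx_{T_2}$ is the message of a star with centre $x_v$, and Theorem 2 applies. By injectivity, one of the Gaussian variables is nonconstant, hence unbounded. Up to a constant it is a mixed second difference of the logarithm of the PR. ∎

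In the presence of such a bridge, the assumptions of a correct pairwise model and of bounded features (Assumptions 4 and 5 of Liu, Suzuki and Sugiyama) cannot both hold.

For potentials built from finitely many features, additional leaves can replace both injectivity and equal potentials.

**Theorem 3.** *Consider a star with $d+2$ leaves and $\phi_i(x,y)=\exp\langle s_i(x),u(y)\rangle$, where $u:\Omega\to\mathbb R^d$ and the $s_i$ are $C^1$ curves on open intervals. Suppose any $d$ of the vectors $s_i'(o_i)$ are linearly independent. Then the message is pairwise if and only if $u$ is Gaussian under $\mu$.*

*Proof.* Sufficiency follows from Definition 4. For necessity, put $\Lambda(s)=\log\mathbb Ee^{\langle s,u\rangle}$. Then
$$\log Z(x)=\log Z(o)+\Lambda\Big(\sum_i\big(s_i(x_i)-s_i(o_i)\big)\Big).$$
As $x$ varies near $o$, the argument covers a neighbourhood of $0$, where $\Lambda$ is therefore finite and smooth. If $Z$ is pairwise, then $D^3\Lambda[s_i',s_j',s_l']=0$ there for all distinct $i,j,l$.

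Regard the $s_i'(x_i)$ as linear forms on $\mathbb R^d$. Near $o$, any $d$ of them are still independent. For each triple, the other $d-1$ forms have a common nonzero root. The product over that triple is nonzero at this root, while the product over any other triple vanishes. So the $\binom{d+2}{3}$ products are independent, and by dimension they form a basis of the cubic forms. Hence $D^3\Lambda=0$ near $0$, and $u$ is Gaussian. ∎

For example, the "diamond" potentials $\exp(-\theta_ix^2y^2)$, $\theta_i>0$, have $d=1$ and $u(y)=y^2$. With a continuous centre, three of them never give a pairwise message.

## 4 Characterization of Gaussian Fields

### 4.1 Notations

Let $G$ be a connected graph on $m\ge3$ nodes, with degrees $d_v$. Let $\ell(G)$ be the largest number of leaves of a spanning tree of $G$.

Equivalently, $\ell(G)$ is the maximum of $|\partial C|$ over connected sets $C$. In one direction, take $C$ to be the non-leaves of the tree. In the other, attach $\partial C$ to a spanning tree of $C$ and grow the result into a spanning tree of $G$, which never reduces the number of leaves.

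### 4.2 Assumptions

**Assumption 1 (Common Edge Potential).** For an open interval $I$, the density on $I^m$ is
$$p(x)\propto\prod_vh_v(x_v)\prod_{v\sim w}\phi(x_v,x_w),$$
where $\phi$ is symmetric and the $h_v$ are arbitrary positive integrable functions.

**Assumption 2 (Regularity).** The potential $\phi$ is positive, bounded above, and locally Lipschitz.

**Assumption 3 (Injectivity).** The potential $\phi$ is injective with respect to Lebesgue measure.

On $\mathbb R$, Assumption 3 holds for $\phi(x,y)=w(x-y)$ whenever $w$ is integrable and its Fourier transform is nonzero on a dense set. This includes every $w$ with exponential decay, and so covers the total variation and Huber potentials used for images.

### 4.3 Necessary and Sufficient Conditions for Pairwise Ratios

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\ell(G)\ge4$. The following are equivalent.*

1. *The PR is pairwise for every partition.*
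2. *Every marginal of $p$ is pairwise.*
3. *There is an increasing homeomorphism $u:I\to\mathbb R$ such that $(u(X_1),\dots,u(X_m))$ is Gaussian.*

For finite state spaces the edge potentials may all differ.

**Theorem 5.** *Consider pairwise MRFs on $G$ with $q\ge2$ states per node and nonsingular edge potential matrices. If $\ell(G)\ge4$, each has a PR that is not pairwise. If $\ell(G)\le3$, all PRs of every zero-field Ising model on $G$ are pairwise.*

Both theorems are proved in Section 8.

**Remarks.** Theorem 4 needs no node of degree four, and applies for instance to honeycomb lattices. Its conclusion also covers nodes of degree one or two, whose own messages are automatically pairwise.

We do not use the factorization over bridges stated in Theorem 3 of Liu, Suzuki and Sugiyama (2015), which fails in general. Take a zero-field Ising model with nonzero couplings on the tree with two adjacent centres and two leaves at each, and let $T_2$ be the centres. Every bridge has at most two nodes in $T_1$, so that factorization would make $Z_{T_2}$ pairwise. Every other connected set has at most three outside neighbours, so its message is pairwise (Section 8.1). This would contradict Theorem 5.

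## 5 Related Works

The PR and its pairwise model are due to Liu, Suzuki and Sugiyama (2015). The later version [Liu et al. (2016)] records that Gaussian PRs are pairwise and that a pairwise MRF need not have a pairwise PR. Work on collapsibility and marginalization [Asmussen and Edwards (1983), Frydenberg (1990), Castillo et al. (1998)] describes which interactions may appear in a marginal. We ask instead for which potentials the higher-order ones cancel exactly.

The pairwise message of a Gaussian star appears as the star–mesh rule for resistor networks [Rosen (1924)] and as the Hubbard–Stratonovich transformation. In psychometrics, Holland (1990) derived a quadratic log-linear model from linear logits and a normal posterior. Zhang and Stout (1997) gave counterexamples to his conjecture that this form always holds asymptotically. Theorems 2 and 3 are exact converses to the Gaussian identity, and Theorem 2 assumes no linear form for the logits.

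For three leaves there is a large theory of non-Gaussian solutions, from the Ising model [Fisher (1959), Baxter (1982)] to the elliptic solution of Bazhanov and Sergeev (2012).

Several of our tools are classical. Treating two leaves as an operator and a third as a multiplier comes from identifiability arguments for latent variables [Kruskal (1977), Hu and Schennach (2008)]. Equations (4) and (5) have the form of the Cameron–Martin formula. Such a translation rule alone admits periodic perturbations, as in the lognormal moment problem [Heyde (1963)], and Step 3 uses injectivity to exclude them. The use of Hadamard's theorem follows Cramér (1936). The basis in Theorem 3 is that of Chung and Yao (1977).

## 6 Examples

Each example drops one hypothesis of Theorem 2 and gives a non-Gaussian star with a pairwise message.

**Three leaves.** For $x,y>0$, take $\phi(x,y)=(1+y^2)/(x^2+y^2)$ and $\nu(dy)=y^2(1+y^2)^{-3}dy$. Partial fractions give the classical integral
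$$Z(x_1,x_2,x_3)=\frac{\pi}{2(x_1+x_2)(x_1+x_3)(x_2+x_3)}.$$
The potential is injective by uniqueness of the Stieltjes transform. The variables $\log f$ are bounded and not all constant, so the star is not Gaussian.

**No injectivity.** Take four leaves with $\phi(x,y)=y^x$, $x\in\{0,1\}$. Let $\nu$ be the three-point Gauss quadrature of the standard lognormal law, so that $\int y^n\,d\nu=e^{n^2/2}$ for $0\le n\le5$. Then $Z(x)=\exp\big((\sum_ix_i)^2/2\big)$ is pairwise, while $\log y$ takes three values.

**No equal potentials.** This case needs a construction.

**Proposition 2.** *There is a non-Gaussian star with a pairwise message and four injective potentials, in which $\nu$ is uniform on $[0,1]$, each $\mathcal X_i$ is countable, and each $\phi_i(x,\cdot)$ is a positive polynomial.*

*Proof.* We grow finite families $F_1,\dots,F_4$ of positive polynomials of mean one, starting from $F_i=\{1\}$. We maintain (2) and the following property.

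**(I)** For any three of the families, the products of one member from each are linearly independent.

Given a polynomial $g$, we enlarge $F_1$ so that its span comes uniformly as close to $g$ as we wish. Define
$$Lf=\big(\mathbb E[fabc]/\mathbb E[abc]\big)_{(a,b,c)\in F_2\times F_3\times F_4}.$$
By (I), $L$ maps the polynomials onto all arrays. Call $f$ *admissible* if it is positive on $[0,1]$ and $Lf=\alpha\otimes\beta\otimes\gamma$ with $\alpha(1)=\beta(1)=\gamma(1)=1$. Then $\mathbb Ef=1$, $\alpha(a)=\mathbb E[fa]$, and so on, so adding $f$ to $F_1$ preserves (2).

Choose a linear right inverse of $L$ that sends the all-ones array to $1$. It sends such arrays $\alpha\otimes\beta\otimes\gamma$ near the all-ones array to admissible polynomials, and these arrays span all arrays. Also $1+\varepsilon k$ is admissible for $k\in\ker L$ and small $\varepsilon$. So $g$ is a linear combination of admissible polynomials $f_1,\dots,f_n$.

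Let $D$ bound the degrees of the $f_j$ and of all the products in (I). Add to $F_1$ the polynomials $f_j+\varepsilon P_{j(D+1)}$, where $P_r$ is the Legendre polynomial of degree $r$ on $[0,1]$. As $P_r\in\ker L$ for $r>D$, these are admissible for small $\varepsilon>0$, and their span approaches $g$ as $\varepsilon\to0$.

In a linear relation among triple products, the terms containing the $j$-th new polynomial sum either to zero or to a polynomial of degree between $j(D+1)$ and $j(D+1)+D$. The old terms have degree at most $D$. These ranges are disjoint, so (I) is preserved.

Repeat this for all four families, all monomials, and all accuracies $1/n$. The four unions satisfy (2) and have dense span in $C[0,1]$, so they define injective potentials. Their logarithms are bounded and not all constant. ∎

## 7 Conclusion

For fields with a common regular, injective edge potential, on graphs with a four-leaf spanning tree, the Gaussian copula is the only distribution whose PRs are all pairwise. Even for one partition, a star-shaped bridge with four injective potentials, two of them equal, forces conditional Gaussianity. We have not settled whether Theorem 4 holds for unequal continuous edge potentials. Proposition 2 shows that injectivity alone does not suffice for a single star.

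## References

S. Asmussen and D. Edwards. Collapsibility and response variables in contingency tables. *Biometrika*, 70, 1983.

R. J. Baxter. *Exactly Solved Models in Statistical Mechanics*. Academic Press, 1982.

V. V. Bazhanov and S. M. Sergeev. A master solution of the quantum Yang–Baxter equation and classical discrete integrable equations. *Advances in Theoretical and Mathematical Physics*, 16, 2012. arXiv:1006.0651.

E. Castillo, J. Ferrándiz, and P. Sanmartín. Marginalizing in undirected graph and hypergraph models. In *UAI*, 1998. arXiv:1301.7366.

K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, 14, 1977.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 1936.

M. E. Fisher. Transformations of Ising models. *Physical Review*, 113, 1959.

M. Frydenberg. Marginalization and collapsibility in graphical interaction models. *The Annals of Statistics*, 18, 1990.

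C. C. Heyde. On a property of the lognormal distribution. *Journal of the Royal Statistical Society, Series B*, 25, 1963.

P. W. Holland. The Dutch identity: A new tool for the study of item response models. *Psychometrika*, 55, 1990.

Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 1977.

H. Liu, J. Lafferty, and L. Wasserman. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10, 2009.

S. Liu, T. Suzuki, and M. Sugiyama. Learning structure of partial Markov random field via partitioned ratio. Preprint, 2015.

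S. Liu, T. Suzuki, M. Sugiyama, and K. Fukumizu. Structure learning of partitioned Markov networks. In *ICML*, 2016. arXiv:1504.00624.

A. Rosen. A new network theorem. *Journal of the Institution of Electrical Engineers*, 62, 1924.

J. Zhang and W. Stout. On Holland's Dutch identity conjecture. *Psychometrika*, 62, 1997.

## 8 Proofs of Theorems and Lemmas

### 8.1 The Proofs of the Main Theorems

*Proof of Theorem 4.* Statements 1 and 2 are equivalent by Proposition 1.

Assume statement 3. The Gaussian vector has full support, so it is nondegenerate. The density of any marginal with respect to the product of its one-dimensional marginals is then almost everywhere the exponential of a quadratic polynomial in the $u(x_v)$. So each $Z_C$ agrees almost everywhere with a pairwise function. It is continuous by dominated convergence, so it is pairwise, and statement 2 follows.

Now assume statement 1, so that every $Z_C$ is pairwise. We proceed as follows.

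- Lemma 2 locates a four-leaf star in $G$, possibly stretched along a path.
- Lemma 3 shows that this star is Gaussian.
- Lemma 4 deduces that $\log\phi(x,y)=\beta u(x)u(y)+a(x)+a(y)$.
- Lemma 5 shows that every node potential is Gaussian in the coordinate $u$.

By the last two lemmas, the density of $(u(X_v))_v$ is the exponential of a quadratic polynomial, which is statement 3. ∎

*Proof of Theorem 5.* Suppose $\ell(G)\ge4$ and all messages are pairwise. If some node has degree at least four, fix all but four of its neighbours. Otherwise use Lemma 2(a) and the star (9) below. In that star, $\phi_3$ and $\phi_4$ are products of nonsingular edge matrices and positive diagonal matrices. Either case contradicts Theorem 1.

If $\ell(G)\le3$ and $C$ is connected, then in a zero-field Ising model $\log Z_C$ is an even function of at most three spins. Its multilinear expansion has only terms of degree zero and two. ∎

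### 8.2 Lemma 2

**Lemma 2.** *Let $\ell(G)\ge4$.*

*(a) Either some node has degree at least four, or there is an induced path $c_0,\dots,c_r$, $r\ge1$, whose inner nodes have degree two and whose ends each have two neighbours off the path, these four being distinct.*

*(b) Every node $v$ lies in a connected set $C$ with $|\partial C|\ge3$. A smallest such set is either $\{v\}$ or an induced path $v=c_0,\dots,c_r$ in which $c_r$ has at least two neighbours off the path.*

*Proof.* For a connected set $C$ with $|C|\ge2$, call $c\in C$ *removable* if $C\setminus c$ is connected. Call $w\in\partial C$ *private* to $c$ if $c$ is its only neighbour in $C$.

Leaves of a spanning tree of $C$ are removable. If $C$ has at most two removable nodes, this tree is therefore a path with those nodes as its ends. The path is induced, since a chord $c_ic_j$ with $j\ge i+2$ would make $c_{i+1}$ removable.

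(a) Assume all degrees are at most three, and take a smallest connected $C$ with $|\partial C|\ge4$. If $c$ is removable, then $\partial(C\setminus c)$ contains $c$ and has at most three nodes. So at most two nodes of $\partial C$ are adjacent to $C\setminus c$, and at least two are private to $c$.

If there were three removable nodes, the private nodes of two of them would violate this bound for the third. So $C$ is an induced path $c_0,\dots,c_r$. The only nodes of $\partial C$ adjacent to $C\setminus c_0$ are two nodes private to $c_r$, and symmetrically. This proves (a).

(b) For existence, remove three leaves other than $v$ from a spanning tree with at least four leaves. Now take $C$ smallest, with $|C|\ge2$. If $c\ne v$ is removable, then at most one node of $\partial C$ is adjacent to $C\setminus c$, and at least two are private to $c$. So there is only one such $c$, and $C$ is an induced path from $v$ to $c$. ∎

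### 8.3 Lemma 3

From now on, Assumptions 1–3 hold, $\ell(G)\ge4$, and all messages are pairwise.

**Lemma 3.** *There are a point $o\in I$ and a probability measure $\mu$ equivalent to Lebesgue measure under which the functions*
$$\xi_x=\log\phi(x,\cdot)-\log\phi(o,\cdot),\qquad x\in I,$$
*are jointly Gaussian. They generate the Borel $\sigma$-field up to null sets.*

*Proof.* If some node has degree at least four, fix all but four of its neighbours and apply Theorem 2. In this case and the next, the last assertion follows from condition (A).

Otherwise let $C$ be the path of Lemma 2(a). Write $y=x_{c_0}$ and $h=h_{c_0}$. Let $x_1,x_2$ be the outside variables at $c_0$, and $x_3,x_4$ those at $c_r$. The message $R(y,x_3,x_4)=Z_{C\setminus c_0}$ is bounded, and
$$Z_C=\int\phi(x_1,y)\,\phi(x_2,y)\,R(y,x_3,x_4)\,h(y)\,dy .$$
Fix $o'\in I$ and put $R_0(y)=R(y,o',o')$. Consider the star whose first two potentials are those of the outside edges at $c_0$, with
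$$\phi_3(x,y)=R(y,x,o'),\qquad\phi_4(x,y)=R(y,o',x),\qquad\nu(dy)=\frac{h(y)}{R_0(y)}\,dy.\tag{9}$$
Since $R$ is pairwise, $RR_0/(\phi_3\phi_4)$ does not depend on $y$. The message of this star is thus $Z_C$ divided by a function of $(x_3,x_4)$, so it is finite and pairwise.

The measure $\nu$ may be infinite, so we check Lemma 1 directly. We can write $R_0(y)=\int\phi(y,y')\rho(y')\,dy'$ with $\rho$ positive and integrable. By Tonelli's theorem,
$$\int\rho(o)\int\frac{\phi(o,y)h(y)}{R_0(y)}\,dy\,do=\int h<\infty .$$
Choose $o$ for which the inner integral is finite, and use the base point $(o,o,o',o')$. Then $\mu\propto\phi(o,y)^2R_0(y)h(y)\,dy$.

The function $(1+U)(1+V)R_0$ is a linear combination of four sections of $R$, so it is bounded. Condition (A) follows as in Theorem 2, with $h\,dy$ as the finite measure.

In (B) and (C), $|g|$ is at most a constant times $1/R_0$. By the choice of $o$, the function $g\,\phi(o,\cdot)^2h$ is integrable, and it is annihilated by $\phi_3$ or $\phi_4$ respectively. The integral operator of either potential is an alternating composition of two kinds of maps:

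- integration against $\phi$, which is injective from $L^1$ into the bounded continuous functions;
- multiplication by a positive integrable function, which is injective from the bounded continuous functions into $L^1$.

So $g=0$, and Lemma 1 applies. ∎

### 8.4 Lemma 4

**Lemma 4.** *There are an increasing homeomorphism $u:I\to\mathbb R$, a number $\beta\ne0$, and a continuous function $a$ such that*
$$\log\phi(x,y)=\beta u(x)u(y)+a(x)+a(y).$$

*Proof.* By Lemma 3, some $\xi_x$ is nonconstant. Standardize it to obtain a locally Lipschitz function $u$ with law $N(0,1)$ under $\mu$.

For every $x$, the Gaussian vector $(u,\xi_x)$ is carried by a locally Lipschitz curve, which has planar measure zero. The vector is therefore degenerate, so $\xi_x=t(x)u+\mathrm{const}$, everywhere by continuity. The function
$$\log\frac{\phi(x,y)\,\phi(o,o)}{\phi(x,o)\,\phi(o,y)}=t(x)\big(u(y)-u(o)\big)$$
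is symmetric and not identically zero. Hence $t(x)=\beta(u(x)-u(o))$ with $\beta\ne0$, which gives the stated form.

The image of $u$ is an interval of full Gaussian measure, so it is $\mathbb R$. The law of $u$ has no atoms, so $u$ is constant on no interval. If $u$ were not injective, there would be disjoint intervals $I_1,I_2$, on the two sides of a local extremum, whose images share an interval $J$ of positive length.

Since $u$ generates the Borel $\sigma$-field up to null sets, $I_1$ differs from $u^{-1}(B)$ by a null set for some Borel set $B$. Locally Lipschitz maps preserve null sets. So both
$$J\setminus B\subseteq u\big(I_1\setminus u^{-1}(B)\big)\qquad\text{and}\qquad J\cap B\subseteq u\big(I_2\cap u^{-1}(B)\big)$$
are null, a contradiction. Thus $u$ is strictly monotone. Replace it by $-u$ if necessary. ∎

### 8.5 Lemma 5

In the coordinates $z_v=u(x_v)$, the field has law proportional to
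$$\exp\Big(\beta\sum_{v\sim w}z_vz_w\Big)\prod_v\rho_v(dz_v),$$
where $\rho_v$ is the image under $u$ of $e^{d_va}h_v\,dx$. This measure has no atoms, and it is finite because $Z_{\{v\}}$ is finite. The messages of this representation differ from the original ones only by one-variable factors, so they are finite and pairwise.

**Lemma 5.** *Every $\rho_v$ is proportional to $\exp(-J_vz^2/2+b_vz)\,dz$ for some $J_v$ and $b_v$.*

*Proof.* Call $v$ *Gaussian* if $\rho_v$ has this form. We first show that a Gaussian node satisfies
$$J_v>d_v|\beta|.\tag{10}$$
Put $A=a\circ u^{-1}$ and $\epsilon=\operatorname{sign}\beta$. As $\phi$ is bounded, $|\beta|z^2+A(z)+A(\epsilon z)$ is bounded above. As $h_v$ is integrable, so is $k(z)=\exp(-d_vA(z)-J_vz^2/2+b_vz)$. Hence $\sqrt{k(z)k(\epsilon z)}$ is integrable. It is at least the exponential of $(d_v|\beta|-J_v)z^2/2$ plus an affine function, which proves (10).

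We now induct on the size of the smallest set $C$ in Lemma 2(b). We claim that
$$\log Z_C=(\text{a quadratic polynomial})+\Lambda\Big(\beta\sum_{w\in\partial C}\Gamma_wz_w\Big),\qquad\text{with all }\Gamma_w\ne0,\tag{11}$$
where $\Lambda(t)=\log\int e^{tz+P(z)}\rho_v(dz)$ for a polynomial $P$ of degree at most two.

This suffices. Since $|\partial C|\ge3$ and $Z_C$ is pairwise, all third differences of $\Lambda$ vanish. So $\Lambda$ is quadratic, and the atomless measure $e^P\rho_v$ is a multiple of a nondegenerate Gaussian law. Hence $v$ is Gaussian.

If $C=\{v\}$, then (11) holds with $P=0$ and $\Gamma_w=1$. Otherwise $C$ is an induced path $v=c_0,\dots,c_r$. For $j\ge1$, the smaller set $\{c_j,\dots,c_r\}$ has at least three outside neighbours, so $c_j$ is Gaussian by induction. Write $J_j$ and $d_j$ for its precision and degree.

Let $Q$ be the $r\times r$ tridiagonal matrix with diagonal entries $J_j$ and off-diagonal entries $-\beta$. It is positive definite by (10). Put $(\gamma_1,\dots,\gamma_r)=\beta Q^{-1}e_1$, $\gamma_0=1$ and $\gamma_{r+1}=0$, so that
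$$J_j\gamma_j=\beta(\gamma_{j-1}+\gamma_{j+1}),\qquad1\le j\le r.\tag{12}$$
Integrating out the Gaussian variables $z_{c_1},\dots,z_{c_r}$ gives the formula in (11), with
$$\Gamma_w=\sum_{j\ge0:\;c_j\sim w}\gamma_j .$$

It remains to exclude cancellation in this sum. First, $\gamma_r\ne0$, since otherwise running (12) backwards gives $\gamma_0=0$. Let $i$ be the first index with $c_i\sim w$. If $i=r$, we are done. Otherwise (10) and (12) give $d_j|\gamma_j|\le|\gamma_{j-1}|+|\gamma_{j+1}|$. Summing over $j>i$,
$$\sum_{j>i}(d_j-2)|\gamma_j|\le|\gamma_i|-|\gamma_{i+1}|-|\gamma_r|<|\gamma_i| .$$
In this sum every $d_j\ge2$, and $d_j\ge3$ whenever $c_j\sim w$. For $j=r$ the latter is part of Lemma 2(b). Therefore
$$|\Gamma_w|\ge|\gamma_i|-\sum_{j>i:\;c_j\sim w}|\gamma_j|>0 .$$
This proves (11) and completes the induction. ∎
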